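# SGD Overcomes Shortcuts with Nearly Optimal Minority Data, and Gradient Descent Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Small batches and large learning rates improve worst-group accuracy in practice. The existing explanation through implicit regularization gives a first-order shift in the shortcut weight, but does not say when a classifier becomes robust. We answer this question for the actual iterates of stochastic gradient descent (SGD) on two-layer leaky ReLU networks of any width. In the four-point model with $d$ noise coordinates of small variance $\sigma^2$, SGD with learning rate $\epsilon$ and batch size $b$ needs
$$\sigma^4d+b+b/\epsilon$$
minority examples, up to one logarithmic factor, whenever $b+b/\epsilon\le\sigma^2d$. The upper bound extends to arbitrarily many shortcuts and groups. Over that class, small-batch SGD nearly attains the minimax sample complexity of learners that are given group labels. Gradient descent (GD) needs at least order $\sigma^2d$ minority examples at every learning rate and stopping time. The gap can be as large as $\log d$ against $\sqrt d$.

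## 1 Introduction

A classifier that uses a shortcut can be accurate on average and worse than chance on the minority of examples where the shortcut is wrong. This happens even when a fully informative invariant feature (FIIF) determines the label. In high dimension, a model can fit the majority with the shortcut and memorize the minority through noise (Sagawa et al., 2020; Puli et al., 2023).

Mirzaie et al. (2026) found that the optimizer matters. Worst-group accuracy (WGA) improves with a larger learning rate $\epsilon$ and a smaller batch size $b$, and small batches stay ahead after $\epsilon$ is tuned. In a two-dimensional linear model, they showed that the first-order modified loss of SGD lowers the shortcut weight by an amount of order $\epsilon/b$.

That result concerns a surrogate loss at small step sizes. It leaves open whether SGD itself can learn a robust classifier from data on which GD cannot, and how large the gain can be. We settle both questions by computing how many minority examples training needs.

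### 1.1 Noisy Data Generating Model

**Definition 1.1** (Noisy FIIF Model). An input is $X=[s,\xi]$. The signal $s$, the label $y\in\{\pm1\}$ and the group have any joint law such that
$$\|s\|\le R,\qquad y\langle w_\star,s\rangle\ge1$$
for a fixed unit vector $w_\star$. The noise $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of them. The smallest group has probability $\rho$.

The *noisy four-point model* is the following special case. The label $y$ is uniform, $z=-y$ with probability $\rho<1/2$ and $z=y$ otherwise, and $s=[y,Bz]$ with $B>1$. The groups are the majority $\{z=y\}$ and the minority $\{z=-y\}$, and $R^2=1+B^2$.

We draw $n\ge3$ independent examples and write $k=\rho n\ge1$ for the expected size of the smallest group. The classifier is
$$f_W(X)=\sum_{r=1}^q a_r\,\phi(\langle w_r,X\rangle),\qquad \phi(x)=\max\{x,\gamma x\},$$
with fixed $a_r\in\{\pm q^{-1/2}\}$, slope $\gamma\in(0,1]$, and $\phi'(0)=1$. Taking $q=\gamma=a_1=1$ gives the linear model. We set
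$$\mathrm{WGA}(W)=\min_{\text{groups}}\mathbb P\big(yf_W(X)>0\mid\text{group}\big).$$

The loss is logistic, $\ell(\mu)=\log(1+e^{-\mu})$, or hinge, $\ell(\mu)=(1-\mu)_+$ with $\ell'(1)=0$. Each epoch shuffles the data into minibatches $I_t$ of size $b$, where $b$ divides $n$, and updates
$$W_{t+1}=W_t-\epsilon\nabla\widehat C_t(W_t),\qquad \widehat C_t(W)=\frac1b\sum_{i\in I_t}\ell\big(y_if_W(X_i)\big).$$
GD is the case $b=n$. Training never uses group labels.

Throughout, $W_0$ is fixed independently of the data, and
$$\sigma^2\log n\le c_0,\qquad \|w_r(0)\|\le \frac{c_0\min\{1,\epsilon/b\}}{\sqrt{q(R^2+\sigma^2d)}}.\tag{1}$$
Thus each noise coordinate is weak, although the total noise energy $\sigma^2d$ may be very large. The positive constants $c_0,c,C$ depend only on $\gamma$ and, in four-point statements, on $B$.

### 1.2 Our Contribution

- We determine the minority sample complexity in both hyperparameters, up to one logarithmic factor (Corollary 3.5).
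- We show that plain small-batch SGD is nearly minimax optimal for worst-group accuracy (Theorems 3.2 and 3.4). Its advantage survives training to zero error (Theorems 3.2 and 3.3).
- We show that no learning rate or stopping time lets GD match it (Theorem 3.1). When $\rho\to0$ and $(1+\sigma^4d)\log^2n\ll k\ll\sigma^2d$, the WGA of SGD tends to $1$ and that of GD tends to $0$.

## 2 The Core Idea: Total Gradient Mass

This section is an informal sketch for the linear model. Let $h=\epsilon/b$ and $D=\sigma^2d$. When training visits an example with margin $\mu$, it gives that example weight $g=-\ell'(\mu)\in[0,1]$. Starting from zero, $w=h\sum_i\alpha_iy_iX_i$, where $\alpha_i$ is the weight accumulated by example $i$. Call $A=\sum_i\alpha_i$ the *gradient mass*. Expanding the updates gives
$$\|w\|^2=2h\sum_{\text{visits}}g\mu+\epsilon^2\sum_t\|\nabla\widehat C_t(w_t)\|^2.\tag{2}$$
Up to scale, the last term is the implicit regularizer of Smith et al. (2021), summed along the trajectory. Its noise part is about $h^2D\sum g^2$.

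The left side of (2) is at least about $h^2A^2+h^2D\sum_i\alpha_i^2$. Since $\sum_i\alpha_i^2\ge\sum g^2$, the noise energy $D$ cancels. What remains is $A\lesssim b+b/\epsilon+\sigma^4d$, up to logarithms. The outcome then depends on how $A$ compares with $k$.

- If $A\ll k$, training makes far fewer than $k$ mistakes. Most minority examples are classified correctly before the model has seen them.
- If $A\gg k$, cancelling the shortcut would require a constant share of $A$ on the minority. This costs squared norm $h^2DA^2/k$, which (2) cannot supply when $k\ll D$.

The first minibatch alone contributes mass of order $b$. Moving the signal margins by a constant takes mass of order $b/\epsilon$.

## 3 Main Results

We begin with the negative result, which holds for all iterates simultaneously.

**Theorem 3.1** (Main Result on Gradient Descent and Large Batches). *Consider the noisy four-point model with either loss. Suppose*
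$$\rho\le c,\qquad k\le c\,\min\{b+b/\epsilon,\ \sigma^2d\}.$$
*With probability at least $1-C\sqrt\rho-e^{-k/3}$,*
$$\mathrm{WGA}(W_t)\le\tfrac12\quad\text{for all }t\ge1,\qquad \mathrm{WGA}(W_t)\le \frac{C\sigma^4d}{k}\quad\text{for all }t\ge n/b.$$
*In particular, this applies to GD with every $\epsilon>0$ when $\rho\le c$ and $k\le c\sigma^2d$.*

The proof is in Appendix A.3. The positive result needs no assumption on the number or structure of the shortcuts.

**Theorem 3.2** (Main Result on Stochastic Gradient Descent). *Consider any noisy FIIF model, and let*
$$M=bR^2+(b/\epsilon+\sigma^4d)\log n.$$

1. *For either loss, if $\tau$ is uniform on $\{0,\dots,n/b-1\}$, then $\mathbb E\,\mathrm{WGA}(W_\tau)\ge1-CM/k$.*
2. *For the hinge loss, with probability at least $1-2/n$, the weights stop changing within $CM$ epochs. The final network has zero training loss and $\mathrm{WGA}\ge1-CM\log n/k$.*

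The proof is in Appendix A.4.1. For example, take $\sigma=d^{-1/4}$ and $n$ polynomial in $d$. SGD with $b=\epsilon=1$ then needs $O(\log d)$ minority examples, while GD needs $\Omega(\sqrt d)$.

Logistic gradients never vanish, so further epochs could bring the shortcut back. A large learning rate prevents this for a very long time.

**Theorem 3.3** (Long Training with the Logistic Loss). *Consider the noisy four-point model and the linear classifier with $W_0=0$ and the logistic loss. Suppose $\sigma^4d\ge1$ and $\rho\le c$. Let $L\ge\log n$, and assume*
$$\epsilon\ge CL,\qquad C(L+\sigma^4d\log^3n)\le b\le\sigma^2d.$$
*With probability at least $1-C\sqrt{b/k}$,*
$$\mathrm{WGA}(W_t)\ge1-C(b/k)^c\qquad\text{for all }n/b\le t\le e^L/b,$$
*and all but $C\epsilon\sigma^2d$ of the epochs in this range end with zero training error.*

The proof is in Appendix A.4.2. The term $\sigma^4d$ in these bounds is unavoidable.

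**Theorem 3.4** (Statistical Limit).

1. *In the noisy four-point model, fix any $\epsilon$ and $b$ and either loss. With probability at least $1-2/n-e^{-k/3}$, every $t\ge1$ satisfies $\mathrm{WGA}(W_t)\le\frac12+C\sqrt{k/(\sigma^4d)}$.*
2. *Fix any learner, which may use group labels and output any classifier. There is a rotation of a two-group noisy FIIF model with $R=4$ on which its expected WGA is at most $\frac12+C\sqrt{k/(\sigma^4d)}+1/n$.*

The proof is in Appendix A.5. Theorem 3.2 is invariant under rotations of the input. Hence, for $R=4$, SGD with $b=\epsilon=1$ attains the minimax minority sample complexity within a factor $O(\log n)$.

**Corollary 3.5** (Minority Sample Complexity). *In the noisy four-point model, suppose $\rho\le c$, $k\ge C$ and $b+b/\epsilon\le\sigma^2d$. Put*
$$k^\star=\sigma^4d+b+b/\epsilon.$$
*For either loss, each of the following holds with probability at least $0.9$.*

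- *If $k\ge Ck^\star\log n$, some iterate has WGA at least $0.9$.*
- *If $k\le ck^\star$, no iterate with $t\ge1$ has WGA above $0.6$.*

The first claim follows from Theorem 3.2 and Markov's inequality. For the second, either $k\le2c(b+b/\epsilon)$ and Theorem 3.1 applies, or $k\le2c\sigma^4d$ and Theorem 3.4 applies.

## 4 Relation to Reported Experiments

We report no new experiments. The results agree qualitatively with three observations of Mirzaie et al. (2026).

**Tuning the learning rate does not erase the effect of batch size.** For $\epsilon\le1$, the threshold $k^\star$ is governed by the ratio $\epsilon/b$. Increasing $\epsilon$ further leaves the term $b$.

**WGA moves much more than average accuracy.** Learning or losing the minority changes average accuracy by at most $\rho$.

**Small batches help with multi-level shortcuts.** Theorem 3.2 covers all groups at once, including unannotated ones.

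The results do not explain the loss of accuracy they observe at very large learning rates.

## 5 Related Work

### 5.1 Shortcuts and Minority Memorization

Sagawa et al. (2020) identified minority memorization as a cause of worst-group failure. Puli et al. (2023) proved that the max-margin classifier uses a sufficiently large shortcut in the noisy four-point model with unit noise. Theorem 3.1 concerns whole trajectories of networks, at arbitrary step sizes and any fixed $B>1$.

Lai & Muthukumar (2024) obtain the worst-group error exponent $k/(\sigma^4d)$, in our normalization, for importance-weighted interpolation. Their estimator uses group labels, and they assume the core feature is at least as strong as the shortcut. The scale $\sigma^4d$ is also familiar from Gaussian mixtures (Ndaoud, 2022), and Theorem 3.4(2) adapts a standard Bayes calculation. What is new is that unmodified SGD reaches this scale.

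### 5.2 Batch Size and Learning Rate for Robustness

The closest work is Mirzaie et al. (2026). Lu et al. (2023) show that oscillating SGD on the square loss learns a weak feature alongside a strong one that never contradicts the label. Li et al. (2026) separate SGD from GD in an evolutionary game with assumed core and shortcut subnetworks. LaBonte & Muthukumar (2026) prove that online SGD with large batches prioritizes a shortcut over an XOR signal. These works do not determine a sample complexity in terms of $\epsilon$ and $b$.

Outside shortcut learning, Amir et al. (2021) separate SGD from GD on constructed convex losses. Sclocchi & Wyart (2024) describe noise-dominated and first-step-dominated regimes of SGD, which our terms $b/\epsilon$ and $b$ resemble. Buna et al. (2026) prove that early-stopped GD is minimax optimal for certain Gaussian mixtures. Theorem 3.1 shows that early stopping does not suffice against a shortcut.

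### 5.3 Connection to Mistake Bounds

Lemma A.4 builds on the perceptron argument of Novikoff (1962) and its extension to leaky ReLU networks by Brutzkus et al. (2018). Those bounds scale with $\|X\|^2\approx R^2+\sigma^2d$, which is too large to separate SGD from GD here. The cancellation in (2) replaces $\sigma^2d$ by $\sigma^4d\log n$.

We also use online-to-batch conversion, sample compression (Littlestone & Warmuth, 1986), the block decomposition of Candès et al. (2006), and Rademacher–Menshov dyadic chaining.

## 6 Discussion

Learning rate and batch size determine how many examples a rare group needs before it is learned. Small-batch SGD brings this number down to the statistical limit, up to a logarithm.

The analysis has limits. It uses separable signals, a fixed output layer, $\gamma>0$ and a constant learning rate. The lower bound of order $b$ comes from the first step, so warm-up may change it. We do not determine the sharp dependence on $B$. Condition (1) excludes unit-variance noise, for which the scales $\sigma^4d$ and $\sigma^2d$ coincide. The long-training guarantee for the logistic loss is proved only for linear classifiers in the four-point model.

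## References

- Amir, Koren, Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- Brutzkus, Globerson, Malach, Shalev-Shwartz (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR.
- Buna, Liu, Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- Candès, Romberg, Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- LaBonte, Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Lai, Muthukumar (2024). Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546.
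- Li, Gai, Zhang (2026). Deciphering shortcut learning from an evolutionary game theory perspective. arXiv:2605.02658.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Lu, Wu, Yang, Zou (2023). Benign oscillation of stochastic gradient descent with large learning rates. arXiv:2310.17074.
- Mirzaie et al. (2026). Implicit regularization of SGD reduces shortcut learning. ICLR.
- Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. Ann. Statist.
- Novikoff (1962). On convergence proofs on perceptrons. Symp. Math. Theory of Automata.
- Puli, Zhang, Wald, Ranganath (2023). Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553.
- Sagawa, Raghunathan, Koh, Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. ICML.
- Sclocchi, Wyart (2024). On the different regimes of stochastic gradient descent. PNAS.
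- Smith, Dherin, Barrett, De (2021). On the origin of implicit regularization in stochastic gradient descent. ICLR.

## A Theoretical Analysis

### A.1 Preliminaries

#### A.1.1 Notation

Set
$$h=\epsilon/b,\qquad D=\sigma^2d,\qquad F=\sigma^2\sqrt d,\qquad\lambda=\log n.$$
Then $F^2=\sigma^2D$, $\sigma^2\lambda\le c_0$ and $R\ge1$. The constants $c,C$ may change between lines. They do not depend on $c_0\le1$, which is taken small relative to them. Unmarked matrix norms are Frobenius norms, and $\Phi$ is the standard normal distribution function. For a family $x=(x_i)$ of scalars or vectors, let $|x|_1=\sum\|x_i\|$ and $|x|_2^2=\sum\|x_i\|^2$.

Write $Z_i=y_iX_i=[y_is_i,\zeta_i]$. The $\zeta_i$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors, independent of the signals, labels and groups. Let $G_{ij}=\langle\zeta_i,\zeta_j\rangle$ and $H=G-DI$.

A *visit* is a pair $(t,i)$ with $i\in I_t$. It has a margin $\mu=y_if_{W_t}(X_i)$, a weight $g=-\ell'(\mu)$, and a vector $v$ with entries $v_r=a_r\phi'(\langle w_r(t),X_i\rangle)$. By homogeneity,
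$$\mu=\langle v,W_tZ_i\rangle,\qquad W_{t+1}=W_t+h\sum_{i\in I_t}g\,vZ_i^\top.$$
We have $\|v\|\le1$ and $\langle a,v\rangle\ge\gamma$, and $\langle v,v'\rangle\ge0$ for any two visits. The weight $g\in[0,1]$ is nonincreasing in $\mu$, and $g\ge1/3$ when $\mu\le1/2$.

Summing over the visits to $i$ before time $t$, put $\alpha_i=\sum g$ and $\beta_i=\sum gv$. Summing over all visits before time $t$, put $A_t=\sum g$ and $Y_t=\sum g^2\|v\|^2$. Then
$$V_t:=W_t-W_0=h\sum_i\beta_iZ_i^\top,\qquad |\beta|_1\le A_t,\qquad Y_t\le\min\{A_t,|\beta|_2^2\}.\tag{3}$$
We drop $t$ when it is clear.

#### A.1.2 Background Theory

**Lemma A.1** (Davidson & Szarek, 2001). *Let $N$ be a $d\times m$ standard Gaussian matrix and $u>0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $x$ satisfies $\big|\|Nx\|-\sqrt d\big|\le\sqrt m+u$.*

### A.2 Basic Lemmas

**Lemma A.2** (Noise Gram Matrix). *Let $\theta(m)=8F\sqrt{m\lambda}+16\sigma^2m\lambda$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which $\|H_{SS}\|_{\rm op}\le\theta(|S|)$ for all $S\subseteq[n]$. On $\mathcal E$ the following hold.*

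*(a) For all vectors $x_1,\dots,x_n$,*
$$\Big|\sum_{i,j}H_{ij}\langle x_i,x_j\rangle\Big|\le C\big(F\sqrt\lambda\,|x|_1|x|_2+\sigma^2\lambda|x|_1^2\big).$$

*(b) For $x\in\mathbb R^n$ and integers $m\ge|S|\ge1$, $\ \|(Hx)_S\|\le\theta(2m)(|x|_2+|x|_1/\sqrt m)$.*

*(c) The matrix $Z_S$ with columns $(Z_i)_{i\in S}$ has $\|Z_S\|_{\rm op}^2\le C(|S|R^2+D)$. Also $\|W_0Z_i\|\le\min\{1,h\}/4$, and $A_t\ge b/3$ for $t\ge1$.*

*Proof.* Apply Lemma A.1 with $u^2=8m\lambda$ to each of the at most $n^m$ sets of size $m$. The total failure probability is at most $\sum_{m\ge1}2n^{-3m}\le1/n$. Since $\sqrt m+u\le4\sqrt{m\lambda}$, squaring gives the bound $\theta(m)$.

Sort the $x_i$ by decreasing norm and cut the indices into consecutive sets $S_1,S_2,\dots$ of size $m$. Then $|x_{S_{j+1}}|_2\le|x_{S_j}|_1/\sqrt m$, so
$$\sum_j|x_{S_j}|_2\le|x|_2+|x|_1/\sqrt m.$$
Every submatrix of $H$ with at most $m$ rows and $m$ columns has operator norm at most $\theta(2m)$. This proves (b). It also bounds the left side of (a) by $\theta(2m)(|x|_2+|x|_1/\sqrt m)^2$. Taking $m=\lceil|x|_1^2/|x|_2^2\rceil$ proves (a).

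By (1),
$$\theta(m)\le C(m+D),\qquad\theta(m)\le C(m+F^2\lambda).\tag{4}$$
Now $\|Z_S\|_{\rm op}^2\le|S|R^2+D+\theta(|S|)$, which gives the first claim of (c). The second follows from the first and (1). Hence every visit in the first minibatch has weight at least $1/3$. ∎

**Lemma A.3** (Energy). *On $\mathcal E$, with the sum taken over visits before $t$,*
$$\|V_t\|^2\le2h\sum g\mu+h^2DY_t+h^2\big(2+bR^2+\theta(b)\big)A_t.$$

*Proof.* One step increases $\|V\|^2$ by
$$2h\sum_{i\in I_t}g\langle v,V_tZ_i\rangle+h^2\Big\|\sum_{i\in I_t}g\,vZ_i^\top\Big\|^2.$$
Here $\langle v,V_tZ_i\rangle\le\mu+h$. The signal columns contribute at most $R^2(\sum g)^2\le bR^2\sum g$ to the squared norm. The noise columns contribute at most $(D+\theta(b))\sum g^2\|v\|^2$. Sum over steps. ∎

**Lemma A.4** (Gradient Mass). *Let $L=1$ for the hinge loss, and let $L\ge\max\{1,\log(bt)\}$ for the logistic loss. Put $M_L=bR^2+L/h+F^2\lambda$. On $\mathcal E$, for $t\ge1$,*
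$$A_t\le CM_L,\qquad\|V_t\|^2\le Ch^2A_t(M_L+D).$$

*Proof.* For the hinge loss, $g\mu\le g$. For the logistic loss, $g\le e^{-\mu}$ gives $g\mu\le Lg+e^{-L}$, and there are at most $e^L$ visits. Since $A\ge1/3$, both cases give $\sum g\mu\le4LA$. Lemma A.3 and (4) yield
$$\|V\|^2/h^2\le DY+CM_LA.\tag{5}$$
As $Y\le A$, this proves the second claim.

The signal columns of $V$ have norm at least $a^\top V[w_\star,0]\ge h\gamma A$. Applying Lemma A.2(a) to the noise columns gives
$$\|V\|^2/h^2\ge\gamma^2A^2+D|\beta|_2^2-CF\sqrt\lambda\,A|\beta|_2-C\sigma^2\lambda A^2.$$
By (3), $|\beta|_2^2=Y+x^2$ for some $x\ge0$, and $|\beta|_2\le\sqrt A+x$. We have
$$Dx^2-CF\sqrt\lambda Ax\ge-C'\sigma^2\lambda A^2,\qquad CF\sqrt\lambda A^{3/2}\le\tfrac14\gamma^2A^2+C'F^2\lambda A.$$
For small $c_0$, therefore,
$$\|V\|^2/h^2\ge DY+\tfrac12\gamma^2A^2-CF^2\lambda A.$$
Comparing with (5), the term $DY$ cancels and $A\le CM_L$. ∎

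The next bound does not depend on the training horizon.

**Lemma A.5** (Norm per Unit Mass). *Let $b\le K\le n$ and $\Lambda^2=R^2+D/K$. On $\mathcal E$, every $t\ge1$ satisfies $\|V_t\|\le Ch\Lambda(A_t+K)$.*

*Proof.* Split each epoch into blocks of $\lceil K/b\rceil$ consecutive minibatches, merging any remainder into the last block. Each block contains between $K$ and $4K$ distinct examples. Let $t'\ge t$ be the first block boundary at or after $t$. Put $\nu=\max_{\tau\le t'}\|V_\tau\|$ and $\bar A=A_{t'}\le A_t+4K$.

Consider a block $S$ that starts at time $t_0<t'$ and visits example $i$ at time $t_i$. Let $H^<_{ij}=H_{ij}\mathbf 1\{t_j<t_i\}$ for $i,j\in S$. Expanding $W_{t_i}$ gives
$$|\mu_i|\le h+\|V_{t_0}Z_i\|+h|S|R^2+h\Big\|\sum_{j\in S}H^<_{ij}g_jv_j\Big\|.$$
Averaged over $i\in S$, the second term is at most $\nu\|Z_S\|_{\rm op}/\sqrt{|S|}\le C\nu\Lambda$. The last is at most $h\|H^<\|_{\rm op}$.

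To bound $\|H^<\|_{\rm op}$, number the minibatches of $S$ in binary, starting from zero. Split the entries of $H^<$ according to the highest digit $l$ in which their two minibatch numbers differ. Part $l$ is block diagonal, and each block is a zero-padded submatrix of $H$ with at most $2^lb$ rows and columns. Thus
$$\|H^<\|_{\rm op}\le\sum_{l:\,2^lb<|S|}\theta(2^{l+1}b)\le C\theta(K)\le CK\Lambda^2.$$
So the average of $(\mu_i)_+$ over $S$ is at most $C(\nu\Lambda+hK\Lambda^2)$.

The weight $g$ is nonincreasing in $\mu$, while $\mu_+$ is nondecreasing. Chebyshev's sum inequality gives
$$\sum_Sg\mu_+\le C(\nu\Lambda+hK\Lambda^2)\sum_Sg.$$
Sum over blocks and apply Lemma A.3 at the time attaining $\nu$. Using $Y\le A$ and (4),
$$\nu^2\le Ch\bar A\Lambda\nu+Ch^2\bar AK\Lambda^2.$$
Hence $\nu\le Ch\Lambda(\bar A+K)$. ∎

### A.3 Gradient Descent and Large Batches

In the four-point model, let $J$ be the set of minority training indices. Put
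$$Q_t=\sum_{i\in J}\alpha_i,\qquad\delta=\frac{\gamma(B^2-1)}{4(B^2+1)}<\frac14.$$

**Lemma A.6** (Minority Share). *Suppose $k\le D$. There is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-2/n-e^{-k/3}$ on which the following hold for all $t\ge1$.*

*(a) If $Q_t\le\delta A_t$, the minority accuracy is at most $\min\{\frac12,\ C\sigma^2\|W_t\|^2/(hA_t)^2\}$.*

*(b) If $Q_t>\delta A_t$, then $\|V_t\|\ge chA_t\sqrt{D/k}$, and the minority accuracy is at most $\frac12+C\sqrt k/F$.*

*Proof.* **The event.** Let $\zeta=\sum_{j\in J}\zeta_j$. By Chernoff's bound, $|J|\le2k$ except with probability $e^{-k/3}$.

Given $J$ and $\zeta_i$, the variable $\langle\zeta_i,\sum_{j\in J\setminus\{i\}}\zeta_j\rangle$ is centered Gaussian with variance at most $\sigma^2\|\zeta_i\|^2|J|$. Except with probability $1/n$, all $n$ of these variables lie within $\sqrt{6\lambda}$ standard deviations of zero. On $\mathcal E$ we also have $|\|\zeta_i\|^2-D|\le\theta(1)$. Since $1\le k\le D$, these bounds give
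$$\big|\langle\zeta_i,\zeta\rangle-D\mathbf 1\{i\in J\}\big|\le C\sqrt{c_0}\,D\le\gamma\delta D/4\quad\text{for all }i.\tag{6}$$
Summing over $J$ gives $\|\zeta\|^2\le4kD$.

**The neurons.** Write $p_r=w_r(t)/(ha_r)$. Then
$$p_r=p_r^0+\sum_ic_{ri}Z_i,\qquad\gamma\alpha_i\le c_{ri}\le\alpha_i,\qquad\|p_r^0\|\le c_0/\sqrt{R^2+D}.$$
For any $X$, $y$ and $\Delta$, there are slopes $\kappa_r\in[\gamma,1]$ such that
$$yf(X+y\Delta)-yf(X)=h\sum_r\kappa_ra_r^2\langle p_r,\Delta\rangle.\tag{7}$$
A minority test point is $X=[0,\xi]+yx_-$, where $x_-=[1,-B,0]$. Its label is uniform and independent of $\xi$, so $\mathbb P(yf([0,\xi])>0)\le1/2$.

**Part (a).** Using $A\ge1/3$ and small $c_0$,
$$\langle p_r,x_-\rangle\le c_0+(B^2+1)Q-\gamma(B^2-1)(A-Q)\le-cA.$$
By (7), $yf(X)\le yf([0,\xi])-chA$. This gives the bound $1/2$. The other bound follows from Markov's inequality and $\mathbb Ef([0,\xi])^2\le\sigma^2\|W\|^2$.

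**Part (b).** By (6),
$$\langle p_r-p_r^0,[0,\zeta]\rangle\ge\gamma DQ-\gamma\delta DA/4\ge\tfrac34\gamma\delta DA.$$
Averaging with weights $a_r^2$ gives $a^\top V[0,\zeta]\ge\frac34h\gamma\delta DA$. Since $\|\zeta\|\le2\sqrt{kD}$, the norm bound follows.

Next, $|\langle p_r^0,[0,\zeta]\rangle|\le2c_0\sqrt k\le6c_0DA$. Hence $\langle p_r,[0,\zeta]\rangle\ge\gamma\delta DA/2$, while $\langle p_r,x_-\rangle\le CA$. Take $\omega=C'/D$ with $C'$ large, and apply (7) with $\Delta=[0,\omega\zeta]-x_-$. This gives
$$yf(X)\le yf([0,\xi+y\omega\zeta]).$$
Given $y$, the shift changes the law of $\xi$ in total variation by at most $\omega\|\zeta\|/(2\sigma)\le C\sqrt k/F$. ∎

*Proof of Theorem 3.1.* Work on $\mathcal E'$, noting that $1/n\le\rho$. Put $K=\max\{b,C_1k\}$. We choose $C_1$ large and then the constant $c$ of the theorem small. In particular $4C_1k\le n$, so $K\le n$.

**Times with $A_t\ge K/3$.** Lemma A.5 gives
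$$\|V_t\|\le ChA_t\sqrt{D/k}\,\sqrt{kR^2/D+1/C_1}.$$
For large $C_1$ and small $c$, this is below the norm bound in Lemma A.6(b). Therefore $Q_t\le\delta A_t$. Also $\|W_t\|\le\|V_t\|+h\le ChA_t\sqrt{D/k}$. By Lemma A.6(a), the minority accuracy is at most $\min\{1/2,CF^2/k\}$.

If $K=b$, this covers all $t\ge1$ by Lemma A.2(c).

**Times with $A_t<K/3$.** Now $K=C_1k>b$. The hypothesis gives $K\le C_1c(K+1/h)$, so $hKR^2\le1/4$ for small $c$.

List the examples in their first-epoch order. They are i.i.d. Let $\chi_j$ indicate that $y_jf_W([0,\xi_j])\le0$, where $W$ is the iterate at the first visit to example $j$. This iterate depends only on earlier examples, so $\chi_j=1$ with conditional probability at least $1/2$. Azuma's inequality gives
$$\mathbb P\Big(\sum_{j\le N}\chi_j<N/4\Big)\le e^{-N/8}.$$
The running minority frequency is a nonnegative reverse martingale with mean $\rho$. By Doob's inequality, it ever exceeds $\sqrt\rho$ with probability at most $\sqrt\rho$. Hence, except with probability $C\sqrt\rho$:

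- for every $N\le n$, the first $N$ examples include at most $\sqrt\rho N$ minority examples;
- for every $N\in[\rho^{-1/2},n]$, we have $\sum_{j\le N}\chi_j\ge N/4$.

Suppose $A_t<K/3$, and let $N=\min\{bt,n\}$. At every visit before $t$, deleting the signal changes the margin by at most $c_0+hKR^2\le1/2$. So each first-epoch visit before $t$ with $\chi_j=1$ has weight at least $1/3$. It follows that $A_t\ge N/12$ if $N\ge\rho^{-1/2}$.

Since $n\ge1/\rho$ and $n/12\ge K/3$, we must have $t<n/b$. If $N<\rho^{-1/2}$, no minority example has appeared and $Q_t=0$. Otherwise $Q_t\le12\sqrt\rho A_t\le\delta A_t$. In both cases Lemma A.6(a) bounds the minority accuracy by $1/2$. ∎

### A.4 Stochastic Gradient Descent

#### A.4.1 General Results

*Proof of Theorem 3.2.* Let $\mathrm{err}(W)=\mathbb P(yf_W(X)\le0)$. Every group has probability at least $\rho$, so $1-\mathrm{WGA}\le\mathrm{err}/\rho$.

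**Part 1.** Each visit with $\mu\le0$ has weight at least $1/3$. By Lemma A.4, the first epoch has at most $CM$ such visits on $\mathcal E$. Their expected number is therefore at most $CM+1$.

In the first epoch, the examples in $I_t$ are independent of $W_t$. The same expectation thus equals
$$\sum_{t<n/b}b\,\mathbb E\,\mathrm{err}(W_t)=n\,\mathbb E\,\mathrm{err}(W_\tau).$$
Dividing by $\rho n$ proves the claim.

**Part 2.** Hinge weights are $0$ or $1$. On $\mathcal E$, Lemma A.4 shows that the entire run has at most $m=\lceil CM\rceil$ visits of weight $1$. One of the first $m+1$ epochs has none. At that point all training margins are at least $1$ and the weights are final.

If $m>n/2$, the accuracy bound is trivial. Otherwise, describe the run by the list of indices of its weight-one visits, divided into steps. There are at most $(2n)^{m+1}$ descriptions. Replaying a fixed description from $W_0$ gives a network that depends only on the listed examples.

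The probability that this network has error above $\eta$ and classifies all unlisted examples correctly is at most $e^{-\eta n/2}$. Take $\eta=Cm\lambda/n$. A union bound over descriptions adds failure probability at most $1/n$. ∎

#### A.4.2 Long Training with the Logistic Loss

*Proof of Theorem 3.3.* Let $T=\lfloor e^L/b\rfloor$. We may assume $b/k\le1/100$. The minority count of each minibatch is $\mathrm{Binomial}(b,\rho)$. By Hoeffding's inequality and $b\ge CL$, all $T$ counts are at most $b/(8R^2)$, except with probability $1/n$. Work on this event and on $\mathcal E$. The proof has five stages.

**Size of the test noise.** Let $P=A-Q$ be the majority mass, and put
$$u_+=R^2P-(B^2-1)Q,\qquad u_-=R^2Q-(B^2-1)P.$$
Then $u_++u_-=2A$. A training example in group $\pm$ has margin $h(u_\pm+(G\alpha)_i)$. The test error of that group is $\Phi(-u_\pm/\varsigma)$, where $\varsigma^2=\sigma^2\alpha^\top G\alpha$.

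The first minibatch has weights $1/2$, and $M_L\le(R^2+2)b$. By Lemma A.4, for $1\le t\le T$,
$$b/2\le A\le Cb,\qquad|\alpha|_2^2\ge b/4,\qquad\alpha^\top G\alpha\le CbD.$$
Lemma A.2(a), $b\le D$ and (1) give
$$|\alpha^\top H\alpha|\le\tfrac14D|\alpha|_2^2+C\sigma^2\lambda b^2\le\tfrac12D|\alpha|_2^2.$$
Consequently,
$$|\alpha|_2^2\le Cb,\qquad cF\sqrt b\le\varsigma_t\le CF\sqrt b.\tag{8}$$

**Few examples ever receive large cross terms.** Let $\Gamma_i=\max_{t\le T}|(H\alpha(t))_i|$ and $m=\lceil C_2F^2\lambda\rceil$. We choose $C_2$ large, and then the constant in the lower bound on $b$ larger. Since $m\le b\le D$, we have $m\lambda\le d$ and $\theta(2m)\le CF\sqrt{m\lambda}$.

Interpolate the coordinatewise nondecreasing path $\alpha(t)$ linearly and parametrize it by its mass. For $0\le j\le\lceil\log_2n\rceil$, cut $[0,A_T]$ into $2^j$ equal intervals. The increments $x$ at level $j$ are nonnegative, so
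$$\sum_x|x|_2^2\le|\alpha(T)|_2^2\le Cb,\qquad\sum_x|x|_1^2\le Cb^22^{-j}.$$
Each $\alpha(t)$ is a sum of at most one increment per level and a remainder of mass at most $A_T/n$. For $|S|\le m$, Minkowski's inequality and Lemma A.2(b) give
$$\begin{aligned}\Big(\sum_{i\in S}\Gamma_i^2\Big)^{1/2}&\le C\theta(2m)\sum_j\Big(\sqrt b+\frac{b\,2^{-j/2}}{\sqrt m}\Big)+\sqrt m\,\theta(2)\frac{A_T}{n}\\&\le CF\sqrt\lambda\,\big(\lambda\sqrt{mb}+b\big)\le\frac{b\sqrt m}{16}.\end{aligned}$$
The last step uses $b\ge CF^2\lambda^3$ and the choice of $C_2$. Hence $U=\{i:\Gamma_i\ge b/8\}$ has fewer than $m$ elements, and $\sum_U\Gamma_i\le mb\le mD$.

Call a visit *unlucky* if $D\alpha_i+(H\alpha)_i\le-b/8$ at that time. This forces $i\in U$ and $\alpha_i\le\Gamma_i/D$. Considering the last unlucky visit to each example, their total weight is at most $\sum_U(\Gamma_i/D+1)\le2m$.

**The minority margin does not fall back.** Any other visit to a group whose current $u_\pm$ is at least $b/4$ has margin at least $hb/8=\epsilon/8$. These visits have total weight at most $e^{L-\epsilon/8}\le1$. So the total weight given to a group while its $u_\pm$ is at least $b/4$ is at most $3m$. By (8) and the lower bound on $b$,
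$$3R^2m\le\min\{b/8,\ \varsigma_t\}\qquad(1\le t\le T).$$

The quantity $u_-$ starts at zero and rises by $R^2$ per unit of minority weight. A single step raises it by at most $b/8$. Counting from the last time it was below $b/4$,
$$u_-(t)\le b/4+b/8+3R^2m\le b/2.$$
Therefore $u_+(t)=2A_t-u_-(t)\ge b/2$ for $1\le t\le T$. The majority error is at most $\Phi(-c\sqrt b/F)\le1/n$. Moreover, the majority receives total weight at most $3m$ after the first step. Only majority weight lowers $u_-$, so
$$u_-(t)\ge u_-(\tau)-\varsigma_t\qquad(1\le\tau\le t\le T).\tag{9}$$

**Minority error.** Let $\eta=\sqrt{b/k}\le1/10$. Here $M\le Cb$. By Theorem 3.2(1) and Markov's inequality, except with probability $C\eta$, some $\tau<n/b$ has minority error at most $\eta$. Necessarily $\tau\ge1$, and
$$u_-(\tau)\ge\varsigma_\tau\Phi^{-1}(1-\eta)\ge c\,\varsigma_\tau\sqrt{\log(1/\eta)}.$$
By (8) and (9), the minority error at every $t\in[\tau,T]$ is at most $\Phi\big(1-c\sqrt{\log(1/\eta)}\big)\le C\eta^c$.

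**Training error.** Suppose an epoch has total weight at most $\min\{1/4,\ 1/(h\max_i\|Z_i\|^2)\}$. Each of its visits has margin at least $\log3>1$, and no margin changes by more than $1$ during the epoch. The epoch therefore ends with zero training error. Since $A_T\le Cb$ and $\|Z_i\|^2\le CD$, there are at most $Cb(1+hD)\le C\epsilon D$ other epochs. ∎

### A.5 The Statistical Limit

*Proof of Theorem 3.4.* Both claims are trivial if $k\ge F^2$. So assume $1\le k<F^2\le D$, which also ensures $d\ge3$. Part 1 then follows from the two cases of Lemma A.6.

For Part 2, draw $u$ uniformly from the unit sphere of $\mathbb R^{d+1}$. For each example, let $y$ be uniform and $N\sim\mathcal N(0,\sigma^2I_{d+1})$. Set
$$yX=[3,\ N]\ \text{ on the majority},\qquad yX=[0,\ 3u+N]\ \text{ on the minority},$$
where the minority has probability $\rho$.

Conditioning each example on $|\langle N,u\rangle|\le1$ gives a rotated noisy FIIF model with $R=4$ and $w_\star=[1,u]/\sqrt2$. Its signal consists of the first coordinate and the component along $u$. The conditioning changes the joint law of the training set and one minority test point by at most $2(n+1)e^{-1/(2\sigma^2)}\le1/n$ in total variation. It therefore suffices to bound the Bayes minority accuracy without conditioning.

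Majority examples carry no information about $u$. Suppose there are $j$ minority examples, and let $S$ be the sum of their vectors $y_iX_i$, with the zero coordinate dropped. For a minority test input $X$, the posterior probability of $y$ is proportional to
$$\mathbb E_u\exp\big(3\langle u,S+yX\rangle/\sigma^2\big).$$
This increases with $\|S+yX\|$, so the Bayes rule is $\operatorname{sign}\langle S,X\rangle$.

If $j=0$, the Bayes accuracy is $1/2$. Otherwise, let $S_\perp$ be the part of $S$ orthogonal to $u$. The accuracy is
$$\Phi\Big(\frac{3\langle S,u\rangle}{\sigma\|S\|}\Big)\le\frac12+\frac{3|\langle S,u\rangle|}{\sigma\|S_\perp\|}.$$
Given $u$ and $j$, the numerator and denominator on the right are independent, with
$$\mathbb E|\langle S,u\rangle|\le4j,\qquad\mathbb E\|S_\perp\|^{-1}\le\big(\sigma^2j(d-2)\big)^{-1/2}.$$
Since $\mathbb E\sqrt j\le\sqrt k$, the Bayes accuracy is at most $1/2+C\sqrt k/F$. For each learner, some fixed $u$ does no better than the average over $u$, which completes the proof. ∎
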